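# Approximate Monetary Unit Sampling in linear time for moments of any fixed integer order p ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** When book values are too dispersed, inclusion probabilities cannot be proportional to them. Carrizosa (2012) minimized the variance of the ratios of probability to book value, in linear time after sorting. He asked for fast algorithms for $p$-th moments, imprecise book values and prior constraints. We treat a model with all three features: a $p$-th absolute moment about a freely chosen centre, interval book values, and bounds on each probability. For each fixed integer $p\ge2$, a problem with $N$ unsorted units is solved exactly with $O(N)$ arithmetic operations and comparisons, $2N$ root extractions, and one polynomial equation of degree less than $p$. For fixed real $p>1$, accuracy $\varepsilon$ takes $O(N\log N+N\log\log(1/\varepsilon))$ operations, counting powers at unit cost. For exact book values, unit weights and no prior bounds, we also find the exact worst-case ratio of the customary heuristic. For the variance and sample size $2\le n<N$, it is $n(N-n+1)/N$.

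*Keywords:* Nonlinear programming; Monetary Unit Sampling; Resource allocation; Multidimensional search

## 1. Monetary Unit Sampling with a moment criterion

An auditor must draw $n$ of $N$ units, $1\le n<N$, whose book values are $X_1,\dots,X_N>0$. The inclusion probabilities of any such design satisfy

$$\sum_{i=1}^N\pi_i=n,\qquad 0\le\pi_i\le1. \tag{1}$$

Monetary Unit Sampling (MUS) further requires all ratios $\pi_i/X_i$ to be equal, which is impossible if $nX_i>\sum_jX_j$ for some $i$. The customary remedy [12] repeatedly gives probability one to the offending units and rescales the others. It ends with

$$\hat\pi_i=\min\{1,hX_i\}, \tag{2}$$

where $h$ is determined by (1). For instance, $X=(6,3,1,1)$ and $n=3$ give $\hat\pi=(1,1,\frac12,\frac12)$.

Carrizosa [4] proposed instead to minimize $\sum_i(\pi_i/X_i-k)^2$ over $k\in\mathbb R$ and all $\pi$ satisfying (1). He proved that the optimal probabilities are positive and monotone in the book values, and that they can be found in $O(N)$ time and space once the units are sorted. He left open the design of fast algorithms for $p$-th moments, imprecise book values and prior constraints.

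We address these questions in one model. Fix $p>1$. Unit $i$ has a weight $w_i>0$, a book value known to lie in $[a_i,b_i]\subset(0,\infty)$, and bounds $0\le l_i\le u_i$. We assume $\sum_il_i<n<\sum_iu_i$, since otherwise at most one vector is feasible. In applications $u_i\le1$, but we do not need this. For $x\ge0$, the worst deviation of the ratio from $k$ is

$$d_i(x,k)=\max_{a_i\le X\le b_i}\Big|\frac xX-k\Big|=\max\Big\{\frac x{a_i}-k,\ k-\frac x{b_i}\Big\}. \tag{3}$$

The problem is the convex program

$$\begin{aligned}\min\quad&f(\pi,k)=\frac1p\sum_{i=1}^Nw_i\,d_i(\pi_i,k)^p\\ \text{s.t.}\quad&\sum_{i=1}^N\pi_i=n,\qquad l_i\le\pi_i\le u_i,\qquad k\in\mathbb R.\end{aligned} \tag{4}$$

The *basic model* has $a_i=b_i=X_i$, $w_i=u_i=1$ and $l_i=0$. For $p=2$ it is the problem of [4].

Two lines of earlier work come closest. Megiddo and Tamir [10] solve separable convex quadratic programs with a fixed number of linking constraints in linear time, so we claim no novelty for avoiding the sort when $p=2$. For general $p$, with exact book values and $k$ *fixed*, the reduction of Schoot Uiterkamp, Gerards and Hurink [11] gives a quadratic knapsack problem, which Brucker's method [3] solves in linear time. An outer bisection on $k$ then gives an approximation, at a cost of $O(N)$ per bit of accuracy.

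Our main result, Proposition 3, solves the whole of (4) exactly in linear time for every fixed integer $p\ge2$, up to one polynomial equation of degree less than $p$. To our knowledge this is new for every $p>2$, even in the basic model. The difficulty is that the Lagrangian is convex–concave in $k$ and the multiplier, but its pieces have curved boundaries. Straightening the boundaries destroys the concavity. We replace it by a sign test, Proposition 2.

Throughout, an operation is a comparison, an arithmetic operation on real numbers, or a power whose exponent depends only on $p$. Implied constants depend only on $p$. We write

$$\gamma=\frac1{p-1},\quad m_i=\frac{2a_ib_i}{a_i+b_i},\quad \alpha_i=a_i\Big(\frac{a_i}{w_i}\Big)^{\gamma},\quad \beta_i=b_i\Big(\frac{b_i}{w_i}\Big)^{\gamma},\quad K=\max_i\frac{u_i}{a_i}.$$

For $k\ge0$ and $\theta\in\mathbb R$, let $x_i(k,\theta)$ be the projection onto $[l_i,u_i]$ of

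$$\begin{cases}\max\{m_ik,\ a_ik+\alpha_i\theta\},&\theta\ge0,\\ \min\{m_ik,\ b_ik+\beta_i\theta\},&\theta\le0.\end{cases} \tag{5}$$

Put $S(k,\theta)=\sum_ix_i(k,\theta)-n$. This function is continuous, piecewise affine and nondecreasing in both variables. Finally, put $\lambda(\theta)=\operatorname{sgn}(\theta)|\theta|^{p-1}$ and

$$L(k,\theta)=n\lambda(\theta)+\sum_iL_i(k,\theta),\qquad L_i(k,\theta)=\min_{l_i\le x\le u_i}\Big\{\frac{w_i}p\,d_i(x,k)^p-\lambda(\theta)x\Big\}.$$

Being a partial minimum of a convex function, $L$ is convex in $k$.

**Proposition 1.** *Let $p>1$.*

1. *Problem (4) has a unique solution $(\pi^*,k^*)$, and $0<k^*\le K$.*
2. *The minimum defining $L_i$ is attained only at $x_i(k,\theta)$.*
3. *There is a largest $\theta^*$ such that $S(k^*,\theta^*)=0$ and $k^*$ minimizes $L(\cdot,\theta^*)$. It satisfies $\pi^*=x(k^*,\theta^*)$.*
4. *Suppose $l_i=0$ and $u_i=w_i=1$ for all $i$. Then $\theta^*\ge0$, every $\pi_i^*$ is positive, and $\pi_i^*\ge\pi_j^*$ whenever $a_i\ge a_j$ and $b_i\ge b_j$. In the basic model,*
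$$\pi_i^*=\min\{1,\ k^*X_i+\theta^*X_i^{1+\gamma}\}. \tag{6}$$

**Proof.** For feasible $\pi$, the convex function $f(\pi,\cdot)$ has negative right derivative at $0$ and is strictly increasing on $[K,\infty)$. This gives existence and the bounds on $k^*$.

On a segment joining two solutions, each convex function $d_i^p$ is affine, because their weighted sum is constant. On a subsegment where $d_i$ equals one of the two forms in (3), that form must therefore be constant. The differences between the two solutions thus satisfy $\Delta\pi_i\in\{a_i\Delta k,\,b_i\Delta k\}$. Since $\sum_i\Delta\pi_i=0$, all differences vanish. This proves Part 1.

For $k\ge0$, the last expression in (3) is nonnegative for all real $x$, and its two forms meet at $x=m_ik$. The function minimized in $L_i$ is therefore strictly convex. Its derivative is $w_i(x/a_i-k)^{p-1}/a_i-\lambda$ to the right of $m_ik$, and $-w_i(k-x/b_i)^{p-1}/b_i-\lambda$ to the left. Hence (5) is its unconstrained minimizer, and Part 2 follows.

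The constraints of (4) are linear and $f$ extends to a finite convex function, so the equality constraint has a Lagrange multiplier. By Part 2, the set of $\theta$ described in Part 3 is then nonempty. It is closed by continuity. It is bounded because $T=\max_i\max\{u_i/\alpha_i,\ b_iK/\beta_i\}$ satisfies

$$S(k,-T)<0<S(k,T)\qquad(0\le k\le K). \tag{7}$$

The vector $x(k^*,\theta^*)$ is feasible and minimizes the Lagrangian at $k^*$, so it equals $\pi^*$.

For Part 4, taking $x=0$ in each $L_i(0,\theta^*)$ gives

$$0\le f(\pi^*,k^*)=L(k^*,\theta^*)\le L(0,\theta^*)\le n\lambda(\theta^*).$$

Thus $\theta^*\ge0$. The other claims follow from (5), since $k^*>0$ and $m_i,\alpha_i$ are nondecreasing in $(a_i,b_i)$. □

Let $g(k)$ be the minimum of $f(\pi,k)$ over feasible $\pi$. It is convex, with unique minimizer $k^*$. By weak duality and Part 2,

$$L(k,\theta)\le g(k),\qquad\text{and}\qquad S(k,\theta)=0\ \Longrightarrow\ L(k,\theta)=g(k)=f(x(k,\theta),k). \tag{8}$$

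For $k>0$, let $G(k,\theta)$ be the left derivative of $L$ in $k$. It is nondecreasing in $k$. By (8), it is a subgradient of $g$ at $k$ whenever $S(k,\theta)=0$. In particular,

$$S(k,\theta)=G(k,\theta)=0\ \Longrightarrow\ k=k^*. \tag{9}$$

Since the minimizers $x_i$ are unique, $L$ has derivative $-S$ with respect to $\lambda$. Hence

$$L(k,\theta')-L(k,\theta)=-\int_\theta^{\theta'}S(k,t)\,d\lambda(t). \tag{10}$$

For $\theta'>\theta$ the right side is nonincreasing in $k$, so $G$ is nonincreasing in $\theta$.

The signs of $S$ and $G$ at any point now confine $z^*=(k^*,\theta^*)$ to a half-plane.

**Proposition 2.** *Let $p>1$ and $z=(k,\theta)$ with $k>0$. Then $z^*$ lies in the closed half-plane $H(z)$ given by the following table.*

| | $G(z)>0$ | $G(z)\le0$ |
|---|---|---|
| $S(z)>0$ | $k^*\le k$ | $\theta^*\le\theta$ |
| $S(z)\le0$ | $\theta^*\ge\theta$ | $k^*\ge k$ |

**Proof.** We have $S(z^*)=0$ and $G(z^*)\le0$. Monotonicity gives:

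(a) If $k\le k^*$, then $\theta\le\theta^*$ implies $S(z)\le0$, and $\theta\ge\theta^*$ implies $G(z)\le0$.

For $k>k^*$ we prove three further claims.

(b) If $\theta=\theta^*$, then $S(z)>0$ or $G(z)>0$. Indeed, both are nonnegative, and by (9) they are not both zero.

(c) If $\theta>\theta^*$, then $S(z)>0$. Otherwise $S\le0$ on $[0,k]\times[\theta^*,\theta]$, with equality at abscissa $k^*$. For $0\le\kappa\le k$, (10) gives

$$L(\kappa,\theta)\ge L(\kappa,\theta^*)\ge L(k^*,\theta^*)=L(k^*,\theta).$$

By convexity $k^*$ minimizes $L(\cdot,\theta)$, contradicting the maximality of $\theta^*$.

(d) If $\theta<\theta^*$, then $G(z)>0$. Otherwise, for $k^*<\kappa\le k$ and $\theta\le t\le\theta^*$,

$$0\le G(\kappa,\theta^*)\le G(\kappa,t)\le G(z)\le0.$$

Thus $L(k,t)=L(k^*,t)$ for all these $t$. By (10) and continuity, $S(k,\theta^*)=S(z^*)=0$. Also $G(k,\theta^*)=0$, contradicting (9).

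If $S(z)$ and $G(z)$ are both positive, (a) excludes $k\le k^*$. If neither is positive, (b)–(d) exclude $k>k^*$. If only $S(z)$ is positive, (a) and (d) exclude $\theta<\theta^*$. If only $G(z)$ is positive, (a) and (c) exclude $\theta>\theta^*$. □

We turn to the algorithm. Draw $k$ horizontally and $\theta$ vertically. Unit $i$ has at most nine *breaklines*:

- the line $\theta=0$;
- the two lines on which $m_ik$ equals $a_ik+\alpha_i\theta$ or $b_ik+\beta_i\theta$;
- the six lines on which one of these three forms equals $l_i$ or $u_i$.

They divide the half-plane $k\ge0$ into closed *cells*. On each cell, both $x_i$ and $d_i(x_i,k)$ are affine. Breaklines of different units are counted separately, even when they coincide.

Call a closed convex polygon or segment *final* if it lies in one cell of each unit and contains a zero of $S$ with abscissa $k^*$. It is enough to find a final set. Indeed, $S$ is affine on such a set, so we can join a leftmost and a rightmost zero of $S$ in it by a segment $z(t)=(k(t),\theta(t))$, $0\le t\le1$. The vectors $x(z(t))$ are feasible and affine in $t$. If $k(0)=k(1)$, then $(x(z(0)),k(0))$ solves (4). Otherwise (8) gives

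$$\varphi(t):=g(k(t))=\frac1p\sum_iw_i\,e_i(t)^p, \tag{11}$$

where each $e_i$ is a known affine function, nonnegative on $[0,1]$. The unique minimizer $t^*$ of $\varphi$ gives $\pi^*=x(z(t^*))$ and $k^*=k(t^*)$. It is either an endpoint, which the signs of $\varphi'(0)$ and $\varphi'(1)$ reveal, or the unique zero of $\varphi'$ in $(0,1)$.

Assume now that $p\ge2$ is an integer. On each cell, $L_i$ is a polynomial of degree at most $p$. The contributions of any number of units with known cells can therefore be summed and stored in constant space.

*Median search.* We use the following standard device [2,3]. Suppose a condition on the signs of $S$ and $G$ is false on an initial part of a segment and true on the rest. Evaluate it at the median of the points where breaklines cross the segment, and keep the part containing the transition. Add to the stored sums the units having no crossing inside that part, and repeat. If the segment lies on a breakline, $G$ is read from the cell to its left, or from either adjacent cell if it is horizontal.

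Starting from $O(M)$ units not yet summed, this takes $O(M+1)$ operations, since the number of crossings halves at each step. It ends with an open subsegment without crossings whose closure contains the transition. On this subsegment, $S$ is a known affine function and $G$ is a known polynomial.

*Testing a line.* The algorithm maintains a closed convex polygon $P$ with nonempty interior that contains $z^*$. Initially $P=[0,K]\times[-T,T]$. It also maintains a list of $M$ *pending* breaklines, such that all other breaklines miss the interior of $P$. Units without a pending breakline are held in the stored sums.

Let $\ell$ be any line, and let $|P|$ be the number of vertices of $P$. We show that $O(M+|P|)$ operations either find a closed side of $\ell$ containing $z^*$, or determine one coordinate of $z^*$.

This is immediate if $\ell$ misses the interior of $P$. Otherwise let $I=\ell\cap\operatorname{int}P$. If $\ell$ has negative slope, orient it by increasing $k$ and set $F=G$. In all other cases, orient it so that neither coordinate decreases and set $F=S$. Then $F$ is nondecreasing along $I$. Let $z_0=(k_0,\theta_0)$ be the point of the closure of $I$ with $F\le0$ before it and $F>0$ after it.

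Median search gives an open subsegment $E$ without crossings whose closure contains $z_0$. If $S$ has an isolated zero in $E$, cut there with one more evaluation of $F$. The sign of $S$ is now constant on $E$. The sign of a polynomial immediately beside a point can be read from its Taylor coefficients. The signs of $F$ just inside the ends of $E$ therefore tell us which of two cases holds.

*Case 1: $z_0\in E$.* Then $F=G$, so $\ell$ has negative slope. Apply Proposition 2 at points tending to $z_0$ from both sides. If $S>0$ on $E$, we obtain $k^*\le k_0$ and $\theta^*\le\theta_0$, so $z^*$ is on or below $\ell$. If $S\le0$ on $E$, both inequalities are reversed and $z^*$ is on or above $\ell$. The point $z_0$ is not computed.

*Case 2: $z_0$ is a known endpoint of $E$.* In $O(M+1)$ operations, compute the signs of $S$ and $G$ on $I$ immediately before and after $z_0$. They give the one-sided limits $H^-$ and $H^+$ of $H(z)$, and both limits contain $z^*$. If $z_0$ is an endpoint of $I$, only one limit exists and only that one is used.

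By the table and the choice of orientation, $H^-$ contains the forward ray of $\ell$ from $z_0$, and $H^+$ contains the backward ray. If either half-plane is bounded by $\ell$, return it. Otherwise let $Q$ be their common intersection with $P$. This convex set contains $z^*$ and meets $\ell$ only at $z_0$.

If $Q$ lies in a closed side of $\ell$, return that side. If not, every point of $Q\setminus\ell$ is an endpoint of a segment in $Q$ having $z_0$ in its relative interior. Such a segment must lie in the boundary of each half-plane used. Thus $Q$ lies in a known horizontal or vertical line, and a coordinate of $z^*$ is determined.

Once a coordinate is known, $O(N)$ further operations suffice. If $k^*$ is known, median search and one linear equation give a zero $\theta$ of $S(k^*,\cdot)$, and $\pi^*=x(k^*,\theta)$ by (8). If $\theta^*$ is known, then by (a) and (b) the condition "$S>0$ or $G>0$" holds at $(k,\theta^*)$ exactly when $k>k^*$. Median search on this horizontal line gives a final segment.

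*Pruning.* We use the planar search theorem of Dyer [6] and Megiddo [9]. There are absolute constants $c$ and $\rho>0$ with the following property. Suppose we are given $M$ lines and an oracle reporting the position of a hidden point relative to any line. Then $c$ queries and $O(M)$ operations determine its position relative to at least $\rho M$ of the given lines.

Run this procedure on the pending breaklines. For each query, perform the line test, intersect $P$ with the side returned, and report that the hidden point lies strictly on that side. The polygon still contains $z^*$ and has nonempty interior. All answers are true for every interior point of the resulting polygon, so the conclusions of the procedure hold for all these points. At least $\rho M$ pending breaklines therefore miss the interior. Remove them from the list and update the stored sums.

There are $O(\log N)$ rounds, so $|P|=O(\log N)$ throughout. The total cost is $O(\sum_j(1-\rho)^jN+\log^2N)=O(N)$. Unless a coordinate is found earlier, the list becomes empty and $P$ is final. Since (11) is a polynomial of degree at most $p$, we have proved our main result.

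**Proposition 3.** *Let $p\ge2$ be a fixed integer. From unsorted data, the exact solution of (4) can be computed deterministically in $O(N)$ space, using $O(N)$ arithmetic operations and comparisons, the $2N$ roots defining $\alpha_i$ and $\beta_i$, and at most one root of a univariate polynomial of degree at most $p-1$.*

For $p\le5$ the last equation is solvable by radicals. In general it cannot be replaced by root extractions, as a Galois argument in the manner of Bajaj [1] shows. Take $p=6$, $n=3$, exact values $X=(6,3,1,1)$, bounds $[0,1]$ and $w=(1,1,32,32/243)$. For $\frac16<k<\frac12$ and $\theta=\frac12-k$, we have $x=(1,1,\frac14+\frac k2,\frac34-\frac k2)$ and $S=0$. With $s=6k-1$, the equation $g'(k)=0$ becomes

$$s^5+(s-1)^5+2(s-2)^5=4s^5-25s^4+90s^3-170s^2+165s-65=0.$$

This polynomial has a root in $(0,2)$ and is irreducible by Eisenstein's criterion at $5$. Modulo $7$ it is $4(s^2+4s+1)(s^3+2s^2+3s+3)$, and neither factor has a root. Its Galois group is thus transitive and contains a transposition, so it is the symmetric group on five letters. Hence $\pi_3^*$ is not expressible by radicals.

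Now let $p>1$ be real. The functions $L_i$ need not be piecewise polynomial, but $S$ is still piecewise affine. Given $k_0\in(0,K)$, median search finds a zero $\theta_0$ of $S(k_0,\cdot)$. The sign of the subgradient $G(k_0,\theta_0)$ then shows that $k^*\le k_0$ or that $k^*\ge k_0$. This *query* costs $O(N)$ operations.

Cole's form of parametric search [5] sorts $M$ affine functions by their values at a hidden argument, using $O(\log M)$ comparisons with that argument and $O(M\log M)$ other operations. Apply it to the nonvertical breaklines and the lines $\theta=\pm T$, treating weak answers as in the pruning step. We obtain a nondegenerate closed interval containing $k^*$ on which the order of these lines is fixed. A binary search removes all vertical breaklines from its interior.

Over this interval, the region $|\theta|\le T$ consists of $O(N)$ trapezoids, each contained in one cell of every unit. Sweep upwards, updating a unit only when one of its breaklines is crossed. This gives the affine expression of $S$ on every separating line in $O(N)$ operations. Another binary search, over the abscissae of the isolated zeros of these expressions, makes their signs constant in the interior of the interval.

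By (7), some trapezoid now has $S\le0$ on its lower edge and $S\ge0$ on its upper edge. This trapezoid is final. We have reached (11) in $O(N\log N)$ operations.

To minimize $\varphi$, we combine a geometric binary search with Newton's method, following the idea of Ye [13]. Since $\varphi$ is not constant, $\varphi''>0$ on $(0,1)$. Nonnegativity of $e_i$ gives $e_i(t)\ge|e_i'|\min\{t,1-t\}$, and therefore

$$|\varphi'''(t)|\le\frac{p\,\varphi''(t)}{\min\{t,1-t\}}. \tag{12}$$

After evaluating $\varphi'(\frac12)$, we may assume by symmetry that $t^*\le\frac12$. Perform a binary search over the points $2^{-j}$, $1\le j\le\lceil\log_2(1/\varepsilon)\rceil$. Either $t^*\le\varepsilon$, and we return $t=0$, or we find $\tau>0$ with $t^*\in[\tau,2\tau]\subset(0,\frac12]$.

In the latter case, a constant number of bisections gives $t\in[\tau,2\tau]$ with $\eta:=2p|t-t^*|/\tau\le\frac12$. Let $t^+$ be the Newton iterate for $\varphi'$, projected onto $[\tau,2\tau]$. By (12), for some $\xi$ between $t$ and $t^*$,

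$$|t^+-t^*|\le|t-t^*|\,\Big|1-\frac{\varphi''(\xi)}{\varphi''(t)}\Big|\le|t-t^*|\big(\exp(\eta/2)-1\big)\le\eta\,|t-t^*|.$$

Each step thus replaces $\eta$ by at most $\eta^2$. In all, $O(\log\log(1/\varepsilon))$ evaluations give $|t-t^*|\le\varepsilon$. Since $x(z(t))$ and $k(t)$ are affine, we obtain the next result.

**Proposition 4.** *Fix a real $p>1$ and let $0<\varepsilon\le\frac14$. In $O(N\log N+N\log\log(1/\varepsilon))$ operations one can find a feasible solution of (4) with $|k-k^*|\le\varepsilon K$ and $|\pi_i-\pi_i^*|\le\varepsilon(u_i-l_i)$ for all $i$.*

In the basic model, the work beyond two passes over the data can be confined to $n$ units. If $n=1$, an exact MUS design exists, so assume $n\ge2$. Let $R$ consist of all units except the $n-1$ largest. By positivity and monotonicity, $0<\pi_i^*<1$ for $i\in R$. The bounds on these units are inactive and can be dropped.

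Put $A=\sum_RX_i$ and $B=\sum_RX_i^{1+\gamma}$. By Hölder's inequality, the minimum of $\sum_R|\pi_i/X_i-k|^p$ subject to $\sum_R\pi_i=\pi_0$ is $|\pi_0-kA|^p/B^{p-1}$. It is attained at

$$\pi_i=kX_i+(\pi_0-kA)X_i^{1+\gamma}/B. \tag{13}$$

We may therefore replace $R$ by one unit with book value $A$, weight $A^p/B^{p-1}$ and bounds $[0,n]$. This leaves an instance of (4) with $n$ units.

One pass builds this instance in $O(N)$ operations: keep a buffer of $2n$ values and, whenever it fills and at the end, retain the $n-1$ largest by linear-time selection [2]. A second pass outputs (13). The reduced instance has $KA\le N$, so solving it to accuracy $\varepsilon/(3N)$ gives error at most $\varepsilon$ in (13). Since $n\log N=O(N+n\log n)$, the following holds.

**Proposition 5.** *In the basic model, the computation of Proposition 3 needs only two passes over the unsorted book values and $O(n)$ working space. For every fixed real $p>1$ and $0<\varepsilon\le\frac14$, all $\pi_i^*$ can be computed to within $\varepsilon$ in $O(N+n\log n+n\log\log(1/\varepsilon))$ operations.*

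## 2. Discussion

The simulations in [4] show a very high correlation between the heuristic (2) and the minimum-variance solution, which suggests that the heuristic is nearly optimal. Its worst case can be determined exactly. Write $\mu(\pi)=\min_k\sum_i|\pi_i/X_i-k|^p$.

**Proposition 6.** *In the basic model with $p>1$ and $2\le n<N$,*

$$\mu(\hat\pi)\le C\,\mu(\pi^*),\qquad C=\left(\frac{(n-1)^{-\gamma}+1}{(n-1)^{-\gamma}+(N-n+1)^{-\gamma}}\right)^{p-1}.$$

*For each such $p$, $n$ and $N$, no smaller constant is valid. For $p=2$, $C=n(N-n+1)/N$.*

**Proof.** Order the book values nonincreasingly and put $r_i=\hat\pi_i/X_i=\min\{1/X_i,h\}$. All $\hat\pi_i$ are positive, so at most $n-1$ of them equal one, and $r_n=\dots=r_N=h$. By (6), $\sum_i\min\{1,k^*X_i\}\le n$, and hence $k^*\le h$.

Let $\psi(r)=|r-k^*|^p$. Since $\hat\pi_i\le1$ and $\psi$ is nonnegative and convex,

$$\psi(\pi_i^*/X_i)\ge\hat\pi_i\psi(r_i)+r_i\psi'(r_i)(\pi_i^*-\hat\pi_i)\ge\hat\pi_i\psi(r_i)+h\psi'(h)(\pi_i^*-\hat\pi_i).$$

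The second step is an equality if $r_i=h$. If $r_i<h$, it holds because $\pi_i^*\le1=\hat\pi_i$ and $r_i\psi'(r_i)\le h\psi'(h)$.

Put $\nu=n-1$, $\nu'=N-n+1$ and $V=h-k^*$. Define $U\ge0$ by $\nu U^p=\sum_{i<n}\psi(r_i)$. Summing the inequalities above gives

$$\mu(\pi^*)\ge\sum_i\hat\pi_i\psi(r_i)=\sum_{i\le n}\psi(r_i)=\nu U^p+V^p. \tag{14}$$

On the other hand, Minkowski's inequality with centre $k^*+t$ gives

$$\mu(\hat\pi)\le\nu(U+t)^p+\nu'(V-t)^p\qquad(0\le t\le V). \tag{15}$$

For $\omega>0$, the minimum of $\nu y^p+\omega(1-y)^p$ on $[0,1]$ is $D(\omega)=(\nu^{-\gamma}+\omega^{-\gamma})^{1-p}$. It is attained when $y/(1-y)=(\omega/\nu)^\gamma$. Note that $C=D(\nu')/D(1)$.

If $U\le(\nu'/\nu)^\gamma V$, some admissible $t$ makes the right side of (15) equal to

$$D(\nu')(U+V)^p=C\,D(1)(U+V)^p\le C(\nu U^p+V^p).$$

Otherwise take $t=0$. The quotient $(\nu U^p+\nu'V^p)/(\nu U^p+V^p)$ increases with $V/U$. It is therefore at most its value at $U=(\nu'/\nu)^\gamma V$, where the previous case applies with $t=0$. Together with (14), this proves the bound.

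For sharpness, take $n-1$ book values $1/\delta$, one value $1$, and $N-n$ values $\delta$. As $\delta\to0$, the first $\nu$ heuristic ratios tend to $0$ and the others tend to $1$. Thus $\mu(\hat\pi)\to D(\nu')$.

Let $y$ attain $D(1)$. Give the three groups the probabilities $1$, $1-(N-n)y\delta$ and $y\delta$, respectively. This vector is feasible for small $\delta$, and with centre $y$ its cost tends to $D(1)$. Hence $\mu(\hat\pi)/\mu(\pi^*)\to C$. □

For $N=500$ and $n=100$, the variance under the heuristic can thus exceed 80 times the minimum. Correlation does not detect this. In the instances above the optimal ratios stay bounded, so $\hat\pi$ and $\pi^*$ tend to the same vector of $n$ ones and $N-n$ zeros, and their correlation tends to one.

Two features of (4) delimit our results. First, the centre $k$ is optimized. For $p\ne2$, the moment about the arithmetic mean is a different criterion, which we have not treated. Second, $k$ is chosen before the imprecise book values are known. If it may depend on them, even evaluating the objective for $p=2$ amounts to maximizing a variance over intervals, which is NP-hard [7].

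Our algorithms rely on the homogeneity of the power function. For general separable convex allocation problems, the known algorithms are approximate, and Hochbaum [8] gives lower bounds that depend on the accuracy. We do not know whether the term $N\log N$ in Proposition 4 can be reduced to $N$ for noninteger $p$. The bounds here count operations, and practical running times have not been studied.
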